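# Convexity of the Expected Residual Model for Stochastic Affine Quasivariational Inequalities beyond Moving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which constraint mappings the expected residual of the regularized gap function of a stochastic affine quasivariational inequality is convex for every square-integrable constant term. We first give a necessary and sufficient condition for arbitrary mappings with nonempty closed convex values. If the graph is convex and the values contain no line, then on a relatively open convex domain the mapping must commute with Minkowski averages, and the only further requirement is an explicit inequality for the slopes of its extreme points. We then classify the generalized Nash games with scalar strategies and a shared convex body in which such convexity is possible. Up to affine changes of the individual strategies, the body must be a product of standard simplices and the mean game must be aggregative. Cournot markets realize every such body. Finally, we prove a dichotomy for problems with identity coefficient matrix, finitely many scenarios, and constraints built from the fibers of a fixed rational polytope. If the fibers commute with Minkowski averages, the model is solvable in polynomial time at small coupling. Otherwise it is NP-hard at every positive coupling, already with two scenarios.

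## 1. Introduction

Equilibrium models in which the options of one agent depend on the decisions of the others lead to quasivariational inequalities (see [1]). Given $F:\mathbb R^n\to\mathbb R^n$ and a constraint mapping $S$ with closed convex values, one seeks $x^*\in S(x^*)$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in S(x^*). \tag{1.1}$$

The feasible set is $X=\{x: x\in S(x)\}$. We consider random affine data on a probability space $(\Omega,\mathcal F,P)$:

$$F(x,\omega)=M(\omega)x+Q(\omega),\qquad \mathbb E\big[\|M(\omega)\|^2+\|Q(\omega)\|^2\big]<\infty. \tag{1.2}$$

A single point rarely solves (1.1) for almost every $\omega$. The expected residual minimization (ERM) method of Chen and Fukushima [2] therefore minimizes the mean of a merit function. Fix $\alpha>0$ and a symmetric positive definite matrix $G$. The regularized gap function [3, 4] is

$$f_\alpha(x;M,q)=\max_{y\in S(x)}\Big\{\langle Mx+q,x-y\rangle-\frac\alpha2\|x-y\|_G^2\Big\}, \tag{1.3}$$

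and the ERM problem is

$$\min_{x\in X}\ \Theta(x):=\mathbb E f_\alpha(x;M(\omega),Q(\omega)). \tag{1.4}$$

For constant $S$, sufficient conditions for convexity were found by Agdeppa, Yamashita, and Fukushima [5], and a distributionally robust version was treated in [6]. For a different residual, Chen, Wets, and Zhang [7] obtained convexity from a condition on the mean matrix. Ma and Huang [8] considered moving sets $S(x)=S_0+Nx$. They proved that $\Theta$ is convex, whatever $Q$ is, under an eigenvalue bound which guarantees

$$M(\omega)^T(I-N)+(I-N)^TM(\omega)\succeq\alpha(I-N)^TG(I-N)\quad\text{a.s.} \tag{1.5}$$

When $I-N$ is invertible, the substitution $z=(I-N)x$ turns their problem into a variational inequality over $S_0$. Later work on more general constraint mappings [9, 10] concerns differentiability and difference-of-convex structure. We know of no convexity theorem for (1.4) outside the class of [8].

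This leads to our question: *which constraint mappings admit a theorem like that of Ma and Huang?* We call $(S,M)$ a *convex pair* on a convex set $D$ if $\Theta$ is convex on $D$ for every square-integrable $Q$.

We characterize all convex pairs. For mappings with convex graph and line-free values, moving sets are the only examples when $D=\mathbb R^n$. Problem (1.4), however, needs convexity only on $X$, and there new examples appear. One is the Cournot oligopoly with linear demand, linear costs, and a joint capacity, for any number of firms. For games with scalar strategies and a shared convex body, we show that the constraints of independent Cournot markets are the only possible ones, up to affine changes of the individual strategies. For a class of weakly coupled polyhedral problems, the geometric condition behind convexity also separates the polynomially solvable cases from the NP-hard ones.

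Section 2 fixes notation and records two lemmas. Sections 3 and 4 characterize the convexity of $f_\alpha$ and of $\Theta$. Section 5 classifies the games, and Section 6 proves the complexity dichotomy.

## 2. Preliminaries

We write $\|x\|_G^2=\langle x,Gx\rangle$, $\overline M=\mathbb EM(\omega)$, and $\sigma(x,p)=\sup_{y\in S(x)}\langle p,y\rangle$. The set $D$ is always convex, $V$ is the linear subspace parallel to its affine hull, and $S(x)$ is nonempty, closed, and convex for $x\in D$.

A *triple* consists of $x_0,x_1\in D$ and $\lambda\in(0,1)$. For a triple we put $x_\lambda=(1-\lambda)x_0+\lambda x_1$ and $h=x_1-x_0$. The graph of $S$ over $D$ is convex if and only if

$$(1-\lambda)S(x_0)+\lambda S(x_1)\subseteq S(x_\lambda) \tag{2.1}$$

for all triples. We call $S$ *affine* on $D$ if equality always holds in (2.1). Examples are the sets $S_0+Nx$, boxes with affine bounds, and balls with affine center and radius. Define

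$$c_M(h,v)=2\langle Mh,h-v\rangle-\alpha\|h-v\|_G^2. \tag{2.2}$$

This function is concave in $v$. Condition (1.5) says that, almost surely, $c_{M(\omega)}(h,Nh)\ge0$ for all $h$.

The first lemma is standard (compare [10]).

**Lemma 2.1.** *Let $F=Mx+q$, and let $y^*$ be the maximizer in (1.3). Then*

$$f_\alpha(x;M,q)=\frac1{2\alpha}\|F\|_{G^{-1}}^2-\frac\alpha2\operatorname{dist}_G^2\big(x-\alpha^{-1}G^{-1}F,\,S(x)\big). \tag{2.3}$$

*Moreover, for every $p$,*

$$f_\alpha(x;M,q)\le\sigma(x,p)-\langle p,x\rangle+\frac1{2\alpha}\|F+p\|_{G^{-1}}^2, \tag{2.4}$$

*with equality for $p=-F-\alpha G(y^*-x)$.*

*Proof.* Completing the square gives (2.3). For (2.4), write the maximand as the sum of $\langle p,y-x\rangle$ and $\langle -F-p,y-x\rangle-\frac\alpha2\|y-x\|_G^2$. Maximize the first term over $S(x)$ and the second over $\mathbb R^n$. For the stated $p$, both maxima are attained at $y^*$. □

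The next lemma allows us to work on relatively open sets.

**Lemma 2.2.** *If the graph of $S$ is closed and convex, then $\Theta$ is convex on $X$ if and only if it is convex on $\operatorname{ri}X$.*

*Proof.* The function $(x,w)\mapsto\operatorname{dist}_G^2(w,S(x))$ is convex and lower semicontinuous. By (2.3) and Fatou's lemma, $\Theta$ is a quadratic minus a finite lower semicontinuous convex function on $X$. Hence $\Theta$ is continuous along segments in $X$ [11, Corollary 7.5.1]. Given a triple in $X$, contract its points toward a point of $\operatorname{ri}X$, apply the convexity inequality there, and pass to the limit. □

## 3. Convexity of $f_\alpha$

Fix a triple. For $y\in S(x_\lambda)$, let

$$W(y)=\{y_1-y_0:\ y_0\in S(x_0),\ y_1\in S(x_1),\ (1-\lambda)y_0+\lambda y_1=y\}.$$

With the convention $\sup\emptyset=-\infty$, put

$$\kappa(M)=\inf_{y\in S(x_\lambda)}\ \sup_{v\in W(y)}c_M(h,v), \tag{3.1}$$

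$$J(M,q)=(1-\lambda)f_\alpha(x_0;M,q)+\lambda f_\alpha(x_1;M,q)-f_\alpha(x_\lambda;M,q).$$

The following result requires no continuity of $S$ and no convexity of its graph. Its proof uses the exchange of infima that underlies Toland's duality [12].

**Theorem 3.1.** *For every triple and every matrix $M$,*

$$\inf_{q\in\mathbb R^n}J(M,q)=\frac{\lambda(1-\lambda)}2\,\kappa(M). \tag{3.2}$$

*Thus $f_\alpha(\cdot;M,q)$ is convex on $D$ for all $q$ if and only if $\kappa(M)\ge0$ for all triples.*

*Proof.* Let $H=\frac12c_M$, so that the maximand in (1.3) is $H(x,y)+\langle q,x-y\rangle$. Define

$$\Psi(z)=\sup\{(1-\lambda)H(x_0,y_0)+\lambda H(x_1,y_1):\ y_i\in S(x_i),\ (1-\lambda)y_0+\lambda y_1=z\}.$$

The expression being maximized is a strongly concave quadratic in $(y_0,y_1)$, so its superlevel sets in $S(x_0)\times S(x_1)$ are compact. The superlevel sets of $\Psi$ are linear images of these. Hence $\Psi$ is proper, concave, and upper semicontinuous. By construction,

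$$(1-\lambda)f_\alpha(x_0;M,q)+\lambda f_\alpha(x_1;M,q)=\sup_z\{\Psi(z)+\langle q,x_\lambda-z\rangle\}.$$

Subtracting $f_\alpha(x_\lambda;M,q)$ gives

$$J(M,q)=\inf_{y\in S(x_\lambda)}\Big\{\sup_z\big[\Psi(z)+\langle q,y-z\rangle\big]-H(x_\lambda,y)\Big\}.$$

Take the infimum over $q$ and exchange the two infima. The Fenchel–Moreau theorem yields

$$\inf_qJ(M,q)=\inf_{y\in S(x_\lambda)}\{\Psi(y)-H(x_\lambda,y)\}. \tag{3.3}$$

Since $H$ is a quadratic form, the relation $y=(1-\lambda)y_0+\lambda y_1$ implies

$$(1-\lambda)H(x_0,y_0)+\lambda H(x_1,y_1)-H(x_\lambda,y)=\lambda(1-\lambda)H(h,y_1-y_0).$$

Substitution in (3.3) gives (3.2). □

To evaluate $\kappa$, we need the structure of affine mappings. An *extreme selection* of $S$ is an affine map $a:D\to\mathbb R^n$ such that $a(x)$ is an extreme point of $S(x)$ for every $x\in D$. Its *slope* is its linear part $N:V\to\mathbb R^n$. Let $\mathcal N$ be the set of all these slopes.

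For compact values, the representation of an affine mapping by extreme selections is due to Gorokhovik [13]. We include a proof because our values may be unbounded.

**Lemma 3.2.** *Let $D$ be relatively open, and let $S$ be affine on $D$ with values that contain no line.*

(i) *Every extreme point of every $S(x)$ is the value at $x$ of an extreme selection.*

(ii) *All values of $S$ have the same recession cone $C$, and $S(x)=\operatorname{conv}\{a(x):a\text{ is an extreme selection}\}+C$.*

(iii) *If $a$ is an extreme selection with slope $N$, then $W(a(x_\lambda))=\{Nh\}$ for every triple.*

*Proof.* Suppose that $y=(1-\lambda)y_0+\lambda y_1$ is extreme in $S(x_\lambda)$, where $y_i\in S(x_i)$. If $y_0\pm u\in S(x_0)$, then $y\pm(1-\lambda)u\in S(x_\lambda)$, so $u=0$. Thus $y_0$ is extreme, and so is $y_1$. The average of two such decompositions of $y$ is a third one, whose terms must be extreme. Hence the decomposition is unique. This proves (iii).

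For (i), let $y$ be extreme in $S(\bar x)$. Take a simplex $\Sigma\subset D$ of dimension $\dim V$ with barycenter $\bar x$ and vertices $v_j$. Since $S$ is affine, $y$ is the average of points $y_j\in S(v_j)$. The affine map $a$ with $a(v_j)=y_j$ is a selection of $S$ on $\Sigma$, and $a(\bar x)=y$.

Given $x\in D\setminus\{\bar x\}$, choose $x'\in\Sigma$ such that $\bar x$ lies strictly between $x$ and $x'$. Decomposing $y$ along this segment gives an affine selection $\tilde a$ on $[x,x']$ with $\tilde a(\bar x)=y$ and with $\tilde a(x)$ extreme in $S(x)$. By uniqueness, $a$ and $\tilde a$ agree at $\bar x\pm t(x-x')$ for small $t$. They therefore agree on the whole segment, and $a(x)$ is an extreme point of $S(x)$.

For (ii), let $x,x'\in D$. Since $D$ is relatively open, $x'=(1-\lambda)x+\lambda x''$ for some $x''\in D$ and $\lambda\in(0,1)$. Then $S(x')$ contains a translate of $(1-\lambda)S(x)$, so its recession cone contains that of $S(x)$. By symmetry the two cones coincide. A closed convex set without lines is the convex hull of its extreme points plus its recession cone [11, Theorem 18.5]. Now (ii) follows from (i). □

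**Theorem 3.3.** *Let $D$ be relatively open. Suppose that the graph of $S$ over $D$ is convex and that its values contain no line.*

(i) *If $S$ is not affine on $D$, then for some triple $\kappa(M)=-\infty$ for all $M$.*

(ii) *If $S$ is affine on $D$, then for every triple*

$$\kappa(M)=\inf_{N\in\mathcal N}c_M(h,Nh). \tag{3.4}$$

*Consequently, $f_\alpha(\cdot;M,q)$ is convex on $D$ for all $q$ if and only if $S$ is affine on $D$ and $c_M(h,Nh)\ge0$ for all $h\in V$ and $N\in\mathcal N$.*

*Proof.* If the inclusion (2.1) is strict, then $W(y)=\emptyset$ for some $y$. This gives (i).

Suppose that $S$ is affine. Lemma 3.2(iii) gives "$\le$" in (3.4). For the reverse inequality, use Lemma 3.2(ii) to write an arbitrary $y\in S(x_\lambda)$ as $\sum_jt_ja_j(x_\lambda)+u$. Here the $t_j$ are convex weights, the $a_j$ are extreme selections with slopes $N_j$, and $u\in C$. The points $y_i=\sum_jt_ja_j(x_i)+u$ belong to $S(x_i)$, so $\sum_jt_jN_jh\in W(y)$. Concavity gives

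$$c_M\Big(h,\sum_jt_jN_jh\Big)\ge\inf_{N\in\mathcal N}c_M(h,Nh).$$

The last assertion follows from Theorem 3.1, because every vector of $V$ is a positive multiple of some $x_1-x_0$. □

*Remark 3.4.* If the values contain lines, the argument for Lemma 3.2(ii) shows that they share a lineality space $L$. Each $W(y)$ is then invariant under translation by $L$. Theorem 3.3 and Theorem 4.1(ii) below remain valid after two changes: form $\mathcal N$ from $S(x)\cap L^\perp$, and replace $c_M(h,v)$ by $\max_{l\in L}c_M(h,v+l)$, which is still concave in $v$.

*Remark 3.5.* Let $S(x)=S_0+m(x)$ with $S_0$ bounded. The sets $W(y)$ are all nonempty only if $m(x_\lambda)=(1-\lambda)m(x_0)+\lambda m(x_1)$. For bounded $S_0$, therefore, [8, Theorem 3.4] has no extension to nonaffine $m$.

## 4. Convexity of the Function $\Theta$

We now allow $M$ to be random and obtain the characterization of convex pairs.

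**Theorem 4.1.** (i) *The pair $(S,M)$ is convex on $D$ if and only if $\mathbb E\,\kappa(M(\omega))\ge0$ for every triple.*

(ii) *Under the assumptions of Theorem 3.3, the pair $(S,M)$ is convex on $D$ if and only if $S$ is affine on $D$ and*

$$\mathbb E\Big[\inf_{N\in\mathcal N}c_{M(\omega)}(h,Nh)\Big]\ge0,\quad\forall h\in V. \tag{4.1}$$

*Proof.* Fix a triple. By (2.3), $J$ is continuous and $|J(M,q)|$ is bounded by a constant multiple of $1+\|M\|^2+\|q\|^2$. Let $q_1,q_2,\dots$ be dense in $\mathbb R^n$. Let $Q_k(\omega)$ be the first of $q_1,\dots,q_k$ that minimizes $J(M(\omega),\cdot)$ among these points.

Each $Q_k$ is measurable and bounded. The integrable functions $J(M(\omega),Q_k(\omega))$ decrease to $\inf_qJ(M(\omega),q)$, which is a pointwise lower bound for every choice of $Q$. Monotone convergence and Theorem 3.1 give

$$\inf_Q\big[(1-\lambda)\Theta(x_0)+\lambda\Theta(x_1)-\Theta(x_\lambda)\big]=\frac{\lambda(1-\lambda)}2\,\mathbb E\,\kappa(M(\omega)).$$

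This proves (i). Part (ii) follows from Theorem 3.3. □

The order of the expectation and the infimum in (4.1) singles out the class studied in [8].

**Corollary 4.2.** *Let $D$ and $S$ be as in Lemma 3.2.*

(i) *The set $\mathcal N$ has one element if and only if $S(x)=S_0+Nx$ on $D$ for some $S_0$ and $N$. This is always so when $D=\mathbb R^n$. In this case $(S,M)$ is a convex pair if and only if $c_{\overline M}(h,Nh)\ge0$ for all $h\in V$.*

(ii) *If $\mathcal N$ has more than one element, then every matrix is the mean of a two-point distribution of $M$ for which $(S,M)$ is not a convex pair.*

*Proof.* The first equivalence follows from Lemma 3.2(ii) and (iii), and the criterion is (4.1). Let $D=\mathbb R^n$, and let $a,a'$ be extreme selections with slopes $N,N'$. For every real $t$, the set $S(x)$ contains

$$\tfrac12\big[a(x+th)+a'(x-th)\big]=\tfrac12\big[a(x)+a'(x)\big]+\tfrac t2(N-N')h.$$

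Since $S(x)$ contains no line, $N=N'$.

For (ii), choose $N,N'\in\mathcal N$ and $h\in V$ with $(N-N')h\ne0$, and a matrix $K$ with $Kh=(N-N')h$. Let $M$ take the values $M_0\pm tK$ with equal probabilities. The left side of (4.1) is at most

$$\tfrac12\big[c_{M_0+tK}(h,Nh)+c_{M_0-tK}(h,N'h)\big]=\text{const}-t\|(N-N')h\|^2,$$

which is negative for large $t$. □

For linear constraints, the necessity of affinity does not depend on our freedom to choose $Q$.

**Theorem 4.3.** *Let $S(x)=\{y:Ay\le Bx+b\}$ be nonempty on $D$ and not affine there. Suppose that, for each $x\in D$, the distribution of $F(x,\cdot)$ gives positive mass to every nonempty open set. Then $\Theta$ is not convex on $D$.*

*Proof.* Let $C=\{y:Ay\le0\}$, with polar cone $C^\circ$. Choose a segment $x(t)=x_0+th$, $0\le t\le1$, on which $S$ is not affine. The polyhedron $\{(t,y):0\le t\le1,\ y\in S(x(t))\}$ is the sum of $\{0\}\times C$ and the convex hull of finitely many points $(t_i,y_i)$. For $p\in C^\circ$, the function $t\mapsto\sigma(x(t),p)$ is the least concave majorant of the points $(t_i,\langle p,y_i\rangle)$. Its breakpoints therefore lie among the $t_i$.

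Sums of polyhedra are closed, so for some $p\in C^\circ$ this function has a breakpoint $t_i\in(0,1)$. Put $\bar x=x(t_i)$. There is $s_0>0$ such that

$$\sigma(\bar x+sh,p)+\sigma(\bar x-sh,p)-2\sigma(\bar x,p)=-s\Delta(p)$$

for all $s\in[0,s_0]$ and $p\in C^\circ$. Here $\Delta$ is continuous, nonnegative, and not identically zero on $C^\circ$.

Let $p(\omega)$ be the vector of Lemma 2.1 that gives equality in (2.4) at $\bar x$. It is a continuous function of $F(\bar x,\omega)$, and this function maps $\mathbb R^n$ onto $C^\circ$. Indeed, if $y$ maximizes $\langle p,\cdot\rangle$ on $S(\bar x)$, then $p$ is the image of $-p-\alpha G(y-\bar x)$. Hence $\mathbb E\Delta(p(\omega))>0$. Applying (2.4) with $p(\omega)$ at $\bar x\pm sh$, we get

$$\Theta(\bar x+sh)+\Theta(\bar x-sh)-2\Theta(\bar x)\le-s\,\mathbb E\Delta(p(\omega))+\frac{s^2}\alpha\mathbb E\|M(\omega)h\|_{G^{-1}}^2.$$

The right side is negative for small $s>0$. □

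## 5. Games with a Shared Constraint

Let $Z\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Suppose that player $i$ controls $x_i\in\mathbb R$ and that the profile must lie in $Z$. The equilibrium conditions are (1.1), where $F_i$ is the marginal cost of player $i$ and

$$S(x)=\prod_{i=1}^nS_i(x),\qquad S_i(x)=\{t:(t,x_{-i})\in Z\}. \tag{5.1}$$

The graph of $S$ is closed and convex, and $X=Z$.

We begin with the Cournot model. Firm $i$ has unit cost $\gamma_i(\omega)$, the price is $\pi(\omega)-\beta(\omega)\sum_jx_j$, and total output is at most one. With $\mathbf 1=(1,\dots,1)^T$, this gives $Q_i=\gamma_i-\pi$ and

$$Z=\{x\ge0:\mathbf 1^Tx\le1\},\qquad M(\omega)=\beta(\omega)(I+\mathbf 1\mathbf 1^T). \tag{5.2}$$

For $n\ge2$, $S$ is not a moving set, because the box $S(x)$ changes size with $x$.

**Theorem 5.1.** *Let $G=I$, and let $Z$ and $M$ be given by (5.2). If $2\beta(\omega)\ge\alpha$ almost surely, then $(S,M)$ is a convex pair on $Z$. For $n\ge2$, this condition is also necessary.*

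*Proof.* On $\operatorname{int}Z$ we have $S_i(x)=[0,1-\sum_{j\ne i}x_j]$, so $S$ is affine. An extreme selection is determined by the set $U$ of players placed at their upper endpoints. Let $N$ be its slope, $R=I-N$, and $s=\mathbf 1^Th$. Then $(Rh)_i=s$ for $i\in U$ and $(Rh)_i=h_i$ otherwise. Hence

$$\langle h+s\mathbf 1,Rh\rangle=(|U|+1)s^2+\sum_{i\notin U}h_i^2=s^2+\|Rh\|^2,$$

and so

$$c_M(h,Nh)=2\beta s^2+(2\beta-\alpha)\|Rh\|^2.$$

Sufficiency follows from Theorem 4.1 and Lemma 2.2. For $h=e_1-e_2$, the minimum over $U$ equals $2\min\{0,2\beta-\alpha\}$. Its expectation is nonnegative only if $2\beta\ge\alpha$ almost surely. □

For a partition of the players into groups $I_1,\dots,I_m$, put $s_g(x)=\sum_{i\in I_g}x_i$. We call

$$\{x\ge0:\ s_g(x)\le1,\ g=1,\dots,m\} \tag{5.3}$$

a *budget set*. A *change of units* replaces each $x_i$ by $c_ix_i+d_i$ with $c_i\ne0$. It preserves the form (5.1). It also preserves convex pairs, provided that $M$ and $G$ are transformed by the corresponding diagonal congruence.

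**Theorem 5.2.** *Let $Z$ be a convex body and let $S$ be given by (5.1). The following statements are equivalent.*

(i) *There exist $\alpha$, $G$, and $M$ for which $(S,M)$ is a convex pair on $Z$.*

(ii) *After a change of units, $Z$ is a budget set.*

*Moreover, if $Z$ is the set (5.3) and $(S,M)$ is a convex pair on $Z$, then the mean game is aggregative: there are numbers $\mu_g$ and $\nu_{kg'}$ such that*

$$(\overline Mx)_k=\mu_gx_k+\sum_{g'=1}^m\nu_{kg'}s_{g'}(x),\quad\forall k\in I_g. \tag{5.4}$$

*Proof.* If (ii) holds, place an independent market (5.2) with $\beta=1$ on each group, and take $G=I$ and $\alpha=2$. Then $\Theta$ is a sum of functions that are convex by Theorem 5.1.

Now assume (i), and put $D=\operatorname{int}Z$.

*Step 1: $Z$ is a polytope.* By Theorem 4.1, $S$ is affine on $D$. Thus $S_i(x)=[l_i(x),u_i(x)]$ on $D$, where $l_i$ and $u_i$ are affine functions that do not involve $x_i$. Clearly $Z\subseteq Z':=\{x:l_i(x)\le x_i\le u_i(x)\text{ for all }i\}$.

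If $Z\ne Z'$, some boundary point $z$ of $Z$ is interior to $Z'$. All the defining inequalities of $Z'$ are strict at $z$. Hence there is $\delta>0$ such that $x\pm\delta e_i\in Z$ for all $i$ and all $x\in D$ near $z$. Letting $x\to z$ gives $z\pm\delta e_i\in Z$ for all $i$. Then $z$ is interior to $Z$, a contradiction.

*Step 2: $Z$ is described by a forest.* Write $Z=\{x:Ax\le b\}$, with one row for each facet. Suppose that $A_{vi}>0$. Moving slightly from the relative interior of facet $v$ in the direction $-e_i$, we obtain an open subset of $D$ on which the upper endpoint of $S_i$ is determined by that facet. Its hyperplane is therefore $\{x:x_i=u_i(x)\}$. So column $i$ has at most one positive entry, and likewise at most one negative entry. Both occur because $Z$ is bounded.

Boundedness also means that $Ax\le0$ only for $x=0$. Thus $A$ is injective, and Stiemke's lemma gives a strictly positive vector $\xi$ with $A^T\xi=0$. Multiply row $v$ by $\xi_v$. The two nonzero entries of each column are now opposite, and a change of units makes them $1$ and $-1$.

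Hence $A$ is the incidence matrix of a directed graph whose nodes are the facets and whose arcs are the players. It has no isolated node, and it is a forest because $A$ is injective.

*Step 3: consequences of (4.1).* Let $o$ assign to each arc $i$ one of its two end nodes $o(i)$. The formula

$$a_o(x)_i=x_i+A_{o(i),i}\,(b-Ax)_{o(i)}$$

defines an extreme selection. Its slope is $I-R_o$, where $(R_oh)_i=A_{o(i),i}(Ah)_{o(i)}$. Condition (4.1) implies

$$\overline M^TR_o+R_o^T\overline M\succeq\alpha R_o^TGR_o. \tag{5.5}$$

First root each tree, and let $o(i)$ be the end of $i$ farther from the root. If $R_oh=0$, then $Ah$ vanishes off the roots. Its entries sum to zero on each tree, so $Ah=0$ and $h=0$. Thus $R_o$ is invertible, and (5.5) shows that $\overline M$ is injective.

Next let $o$ be arbitrary, and suppose that $R_oh=0$. The left side of (5.5) is positive semidefinite and its quadratic form vanishes at $h$. It therefore annihilates $h$, which gives $R_o^T\overline Mh=0$. This equation reads $A^T\zeta=0$, where $\zeta_v=\sum_{i:o(i)=v}A_{vi}(\overline Mh)_i$. So $\zeta$ is constant on each tree. A tree has more nodes than arcs, and $\zeta$ vanishes at every node outside the range of $o$. We conclude that

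$$R_oh=0\quad\Longrightarrow\quad\sum_{i:\,o(i)=v}A_{vi}(\overline Mh)_i=0\ \text{ for every node }v. \tag{5.6}$$

*Step 4: every tree is a star.* Suppose that a tree contains a path with nodes $v_1,v_2,v_3,v_4$ and consecutive arcs $i_1,i_2,i_3$. Let $h\ne0$ be a unit flow along this path, so that $Ah$ is supported on $\{v_1,v_4\}$.

Let $o$ send every other arc of this tree to its end farther from the path. In the remaining trees, use the rooted assignment of Step 3. Put $o(i_1)=v_2$ and $o(i_3)=v_3$, and let $o(i_2)$ be either $v_2$ or $v_3$. For both choices, $v_1$ and $v_4$ lie outside the range of $o$, so $R_oh=0$.

An arc $i$ off the path is the only arc assigned to its node, so (5.6) gives $(\overline Mh)_i=0$. The choice $o(i_2)=v_2$ gives $(\overline Mh)_{i_3}=0$. The choice $o(i_2)=v_3$ gives $(\overline Mh)_{i_1}=0$ at $v_2$, and then $(\overline Mh)_{i_2}=0$ at $v_3$. Thus $\overline Mh=0$, which contradicts injectivity.

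Every tree is therefore a star. Change the signs of the variables so that the row of each center has entries $+1$. Each leaf then gives a lower bound on one variable, and each center gives an upper bound on the sum over its star. A translation and a rescaling produce (5.3), which proves (ii).

*Step 5: the mean matrix.* Let $Z$ be (5.3), let $i\ne j$ lie in the same group, and put $h=e_i-e_j$. Assign $i$ and $j$ to their center and all other arcs to their leaves. Then $R_oh=0$. By (5.6), $(\overline Mh)_k=0$ for $k\ne i,j$, and $(\overline Mh)_i+(\overline Mh)_j=0$.

So $e_i-e_j$ is an eigenvector of $\overline M$. Since $(e_i-e_j)+(e_j-e_k)=e_i-e_k$, all these eigenvectors within a group $I_g$ have the same eigenvalue $\mu_g$. For a group with one member, take $\mu_g=0$. Subtracting from $\overline M$ the diagonal matrix with entry $\mu_g$ on $I_g$ leaves equal columns within each group. This is (5.4). □

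*Remark 5.3.* Both obstructions in the proof occur. If the individual capacity $x_1\le1/2$ is added to (5.2) with $n\ge2$, then $S$ is no longer affine. By Theorem 4.3, $\Theta$ is then nonconvex whenever $Q$ is a nondegenerate Gaussian vector independent of $M$. For $Z=\{0\le x_1\le x_2\le x_3\le1\}$, the mapping $S$ is affine, but the tree is a path with three arcs, so no convex pair exists.

## 6. Complexity of the ERM Problem

A nonconvex problem can still be easy, especially if $S(x)$ depends only weakly on $x$. We show that, in the following model, weak coupling helps precisely for affine mappings, unless P = NP.

Fix a rational polytope $\Gamma\subset\mathbb R^k\times\mathbb R^d$. Let $\Pi\subset\mathbb R^k$ and $Y\subset\mathbb R^d$ be its projections, and assume that $\Pi$ has nonempty interior. Put $T(\theta)=\{y:(\theta,y)\in\Gamma\}$. For fixed $\varepsilon>0$, an instance of $\mathrm{ERM}(T,\varepsilon)$ consists of the following rational data:

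- affine maps $\theta_j(x)=B_jx+b_j$, $j=1,\dots,r$, that send $Y^r\subset\mathbb R^{rd}$ into $\Pi$, where the matrix obtained by stacking the $B_j$ has spectral norm at most $\varepsilon$;
- a finitely supported distribution of $Q$;
- a tolerance $\delta>0$.

The task is to compute the optimal value of (1.4) to within $\delta$, where

$$S(x)=\prod_{j=1}^rT(\theta_j(x)),\qquad M=G=I,\qquad\alpha=1.$$

The feasible set is a rational polytope, and it is nonempty by Kakutani's theorem. In this setting,

$$f_1(x;I,q)=\max_{y\in S(x)}\Big\{\langle q,x-y\rangle+\tfrac12\|x\|^2-\tfrac12\|y\|^2\Big\}. \tag{6.1}$$

We use three known facts. Rational convex quadratic programs can be solved in polynomial time [14]. A convex function with a polynomial-time evaluation oracle can be minimized over a rational polytope to within $\delta$, in time polynomial in the encoding lengths of the polytope, of $\delta$, and of a Lipschitz bound [15, Chapter 4]. Computing the maximum size of a cut in a graph is NP-hard [16].

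**Theorem 6.1.** (i) *If $T$ is affine on $\Pi$, there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every instance of $\mathrm{ERM}(T,\varepsilon)$ is a convex program and the problem is solvable in polynomial time.*

(ii) *If $T$ is not affine on $\Pi$, then $\mathrm{ERM}(T,\varepsilon)$ is NP-hard for every $\varepsilon>0$. This holds even with $\delta=1$ and two equally likely scenarios, in each of which (1.1) has a unique solution computable in polynomial time.*

*Proof.* Let $\sigma_T$ be the support function of $T$. It is continuous on $\Pi\times\mathbb R^d$, and it is concave and piecewise linear in $\theta$.

(i) By Lemma 3.2, $T(\theta)=\operatorname{conv}\{a_1(\theta),\dots,a_\ell(\theta)\}$ on $\operatorname{int}\Pi$ for finitely many extreme selections. By continuity, this formula holds on all of $\Pi$. The $a_l$ have rational coefficients, because their values at rational interior points are vertices of rational polytopes. Let $L\ge1$ bound the norms of their slopes, and put $\varepsilon_0=1/L$.

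For an array $t=(t_{jl})$ whose rows are convex weights, let $a^t(x)$ have blocks $\sum_lt_{jl}a_l(\theta_j(x))$. The slope of $a^t$ has norm at most $L\varepsilon\le1$. Therefore

$$\max_t\Big\{\langle q,x-a^t(x)\rangle+\tfrac12\|x\|^2-\tfrac12\|a^t(x)\|^2\Big\}$$

is a maximum of convex quadratics in $x\in\mathbb R^{rd}$, and it equals (6.1) on $X$. Evaluating it is a convex quadratic program in $t$. The gradients of the quadratics give a Lipschitz bound of polynomial encoding length on a ball containing $X$. The first two facts above now prove (i).

(ii) Since $T$ is not affine, $\sigma_T(\cdot,p)$ is not affine on some segment for some $p$. By continuity, we may take $p$ rational and the endpoints of the segment rational and interior to $\Pi$. The width

$$w(\theta)=\sigma_T(\theta,p)+\sigma_T(\theta,-p)\ge0$$

is a sum of two concave functions, so it is not affine on this segment either. Let $\theta_0$ be a breakpoint, let $z$ be a rational direction vector of the segment, and put $w_0=w(\theta_0)$. There are rational $\gamma,s_0>0$ such that, for $|s|\le s_0$, the points $\theta_0\pm sz$ lie in $\Pi$ and

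$$w(\theta_0+sz)+w(\theta_0-sz)=2w_0-\gamma|s|. \tag{6.2}$$

In particular, $w_0>0$. All these data depend only on $T$.

Given a graph with edge set $E$, introduce one block $x_v\in\mathbb R^d$ for each vertex and two blocks for each edge. Let $r$ be the total number of blocks. Give each vertex block the constant parameter $\theta_0$. Give the two blocks of an edge $uv$ the parameters

$$\theta_0\pm\eta\,\langle p,x_u-x_v\rangle\,z,\qquad\eta=\eta_0/r.$$

The stacked matrix has Frobenius norm $2\eta\|p\|\|z\|\sqrt{|E|}$. We can thus fix a rational $\eta_0>0$, depending only on $T$ and $\varepsilon$, for which this norm is at most $\varepsilon$ and $\eta|\langle p,y-y'\rangle|\le s_0$ for all $y,y'\in Y$. Let $Q$ take the values $\pm\tau(p,\dots,p)$ with equal probabilities, where $\tau>0$ is chosen below.

Let $\rho$ be an integer with $\|y\|\le\rho$ on $Y$. The quadratic terms in (6.1) add up to at most $r\rho^2/2$ in absolute value. Averaging over the two scenarios gives

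$$\Big|\Theta(x)-\frac\tau2\sum_{j=1}^rw(\theta_j(x))\Big|\le\frac{r\rho^2}2,\quad\forall x\in X. \tag{6.3}$$

By (6.2),

$$\sum_{j=1}^rw(\theta_j(x))=rw_0-\gamma\eta\sum_{uv\in E}|\langle p,x_u\rangle-\langle p,x_v\rangle|.$$

Every choice of vertex blocks in $T(\theta_0)$ extends to a point of $X$. Thus the numbers $\langle p,x_v\rangle$ range independently over an interval of length $w_0$. The last sum is convex in these numbers, so it is maximized when they are all endpoints. Its maximum is $w_0c^*$, where $c^*$ is the maximum size of a cut. By (6.3),

$$\Big|\min_X\Theta-\frac{\tau w_0}2(r-\gamma\eta c^*)\Big|\le\frac{r\rho^2}2.$$

Choose an integer $\tau=O(r^2)$ with $\tau w_0\gamma\eta/2>r\rho^2+2$. Any number within $1$ of $\min_X\Theta$ then determines the integer $c^*$, which proves NP-hardness.

Finally, in the scenario $Q=q$, problem (1.1) says that $x$ is the Euclidean projection of $-q$ onto $S(x)$. This determines first the vertex blocks and then the edge blocks, each by one projection onto a polytope. □

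*Remark 6.2.* Both cases occur for intervals. On $\Pi=[-1/2,1/2]$, the mapping $T(\theta)=[0,1+\theta]$ falls under (i), although it is not a moving set. Its truncation $T(\theta)=[0,\min\{1,1+\theta\}]$ falls under (ii). Theorem 6.1 makes no claim about affine mappings under strong coupling, and Theorem 5.2 does not classify games with vector strategies.
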